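\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\ee}{\bm{e}}
\newcommand{\mm}{\bm{m}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

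\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Minimax posterior contraction in high-dimensional multivariate regression with heavy-tailed errors under global--local shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate $t$ errors are a standard way to protect a regression with many
responses against heavy tails. For this model, with horseshoe+ priors on the
$p\times q$ coefficient matrix and on the error precision matrix, Arashi (2026)
states the joint Frobenius contraction rate
$\{(s_B+s_\Omega+q)\log(pq)/n\}^{1/2}$, where $s_B$ and $s_\Omega$ count the
nonzero coefficients and edges. We correct this result and sharpen it to the
exact minimax rate. The $t$ likelihood carries little information about the
overall scale of the precision matrix. We show that exponential priors with a
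fixed rate on the diagonal can therefore cause an error of order $q^{3/2}/n$, so
that the posterior can be inconsistent once $q$ reaches order $n^{2/3}$. We then
change the priors of three global hyperparameters and prove contraction at the
rate
$[\{s_B\log(epq/s_B)+s_\Omega\log(eq^2/s_\Omega)+q\}/n]^{1/2}$, with a matching
lower bound. The result is adaptive, allows $p\gg n$ and any positive degrees of
freedom, and needs neither a minimum signal strength nor a spectral truncation
of the prior. Apart from the overall scale, it holds for every normal scale
mixture whose weights have a finite mean. Finally, for sub-Gaussian designs and
under a slightly stronger growth condition, the coefficient matrix contracts at
its own minimax rate $\{s_B\log(epq/s_B)/n\}^{1/2}$, as if the precision matrix
were known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $q$ responses and $p$ predictors are recorded on each of $n$ units,
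giving matrices $\bY\in\mathbb{R}^{n\times q}$ and $\bX\in\mathbb{R}^{n\times p}$,
and that
\begin{eqnarray}
\bY &=& \bX\bB+\bm{E},
\label{eq:mvreg}
\end{eqnarray}
where the rows of $\bm{E}$ are independent draws from a heavy-tailed law with
precision (inverse scatter) matrix $\bO=\bS^{-1}$. The true coefficient matrix
$\bB_0$ has $s_B$ nonzero entries, and the graph of the true precision matrix
$\bO_0$ has $s_\Omega$ edges. \citet{arashi2026} models the errors as a scale
mixture of normals, chiefly the multivariate $t$, and shrinks both matrices with
the horseshoe+ prior of \citet{bhadra2017}. Theorem~1 of that paper asserts that,
for a well-conditioned design with $p\le n$ and under a minimum signal strength,
the posterior of $(\bB,\bO)$ contracts in Frobenius norm at the rate
\begin{eqnarray}
\bar\epsilon_n &=& \{(s_B+s_\Omega+q)\log(pq)/n\}^{1/2}.
\label{eq:oldrate}
\end{eqnarray}

The rate \eqref{eq:oldrate} is familiar from Gaussian models. \citet{shen2024}
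prove it for the multivariate spike-and-slab lasso, with the smallest eigenvalue
of $\bO$ bounded below in the prior. Without regressors it was obtained by
\citet{banerjee2015} and, for horseshoe-type priors with a small global scale
and a bounded spectrum, by \citet{sagar2024}. Group or row sparsity is treated
by \citet{ning2020} and \citet{zhang2019}, and varying coefficients by
\citet{ghosh2026}. \citet{jeong2021} give conditions under which a nuisance
covariance does not slow the contraction of the coefficients, for Gaussian
errors and point-mass priors. Less is known beyond the Gaussian law.
\citet{chae2019} handle an unknown symmetric error density for a single response.
\citet{nazari2026} state a rate for a Cholesky factor, and for $\bO$ in spectral
norm, in a scale-mixture model without regressors. A revised version of
\citet{arashi2026} turns to the limit of the posterior as outliers diverge
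\citep{arashisad2026}.

The Gaussian theory does not carry over to the $t$ law when $q$ grows. Multiplying
$\bO$ by $1+h$ moves it by about $|h|\sqrt q$ in Frobenius norm. A Gaussian sample
carries information of order $nq$ about $h$. In a $t$ sample the latent weights
can absorb the change, and the information is only of order $n$. The $q$
independent priors on the diagonal of $\bO$ contribute a slope of order $q$ to
the log-posterior of $h$. They therefore displace $h$ by order $q/n$ and $\bO$ by
order $q^{3/2}/n$. An optimal posterior has to avoid this effect, and a proof has
to control the scale more finely than the usual testing argument does.

\paragraph{Contributions.}
Write $Q=q(q-1)/2$ and
\begin{eqnarray}
\epsilon_B^2=\frac{s_B\log(epq/s_B)}{n},\qquad
\epsilon_\Omega^2=\frac{s_\Omega\log(eQ/s_\Omega)+q}{n},\qquad
\epsilon_n^2=\epsilon_B^2+\epsilon_\Omega^2 .
\label{eq:rates}
\end{eqnarray}
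\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item We keep the likelihood and the local horseshoe+ hierarchy, replace the
priors of three global hyperparameters, and prove joint Frobenius contraction at
rate $\epsilon_n$ under $t$ errors (Theorem~\ref{thm:contraction}). For $\bB$ and
the shape of $\bO$ the same rate holds under any mixing law with a finite mean.
We allow $p\gg n$ and assume no minimum signal strength.
\item We prove that a change of prior is necessary. Under the original prior the
rate \eqref{eq:oldrate} is false in general, and the posterior can be
inconsistent although $\bar\epsilon_n\to0$ (Theorem~\ref{thm:failure}).
\item We show that $\bB$ contracts at its own rate $\epsilon_B$, which can be
smaller than \eqref{eq:oldrate} by a factor of order $\sqrt q$
(Theorem~\ref{thm:own}).
\item We show that no procedure improves on $\epsilon_n$ or $\epsilon_B$ by more
than a constant factor (Theorem~\ref{thm:lower}).
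\end{enumerate}

Section~\ref{sec:prelim} sets out the notation, Section~\ref{sec:model} defines
the priors and Section~\ref{sec:computation} notes their effect on computation.
The results are stated in Section~\ref{sec:theory} and their limits are discussed
in Section~\ref{sec:discussion}. The appendix contains the proofs.

\section{Preliminaries and notation}
\label{sec:prelim}

The Euclidean norm of a vector is $|\cdot|$. For matrices, $\|\cdot\|_F$,
$\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius norm, the spectral norm and
the largest absolute entry. The standard half-Cauchy law is $\mathcal C^+(0,1)$,
and $\mathrm{Ga}(a,b)$ and $\mathrm{Exp}(b)$ have rate $b$. For $1\le k\le D$ put
$H_D(k)=k\log(eD/k)$. This function increases in $k$ and in $D$, is subadditive
in $k$, and satisfies $H_D(k)\ge k$ and $H_D(k)\ge\log\binom Dk$. We take $q\ge2$,
and we set $s_B$ or $s_\Omega$ equal to one if the corresponding support is empty.

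\subsection{Scale and shape}

Given the true precision matrix $\bO_0=\bS_0^{-1}$, we decompose any
positive-definite $\bO$ as
\begin{eqnarray}
\bO=e^{t}\bGa,\qquad e^{t}=\tr(\bS_0\bO)/q,\qquad
\bA=\bS_0^{1/2}\bGa\bS_0^{1/2}-\bI_q .
\label{eq:shape}
\end{eqnarray}
We call $t$ the log-scale and $\bGa$ the shape, in line with the classical
treatment of elliptical laws \citep{tyler1987}. Since $\tr\bA=0$,
\begin{eqnarray}
\|\bS_0^{1/2}(\bO-\bO_0)\bS_0^{1/2}\|_F^2 &=& q(e^t-1)^2+e^{2t}\|\bA\|_F^2 .
\label{eq:pyth}
\end{eqnarray}
A Frobenius rate $\epsilon_n$ thus requires the rate $\epsilon_n/\sqrt q$ for $t$.

\section{Model and joint horseshoe+ prior}
\label{sec:model}

\subsection{The robust likelihood}

The rows of \eqref{eq:mvreg} follow
\begin{eqnarray}
\yy_i\mid w_i &\sim& \mathcal N_q(\bB^\top\xx_i,\;w_i^{-1}\bO^{-1}),
\qquad i=1,\dots,n,
\label{eq:lik}
\end{eqnarray}
where the unobserved weights $w_i$ are independent draws from a known mixing law
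on $(0,\infty)$. The choice $\mathrm{Ga}(\nu/2,\nu/2)$ gives $t_\nu$ errors, with
$\nu>0$ fixed. We assume throughout that the data come from \eqref{eq:lik} with
parameter $(\bB_0,\bO_0)$, and we study the ordinary, untempered posterior.

\subsection{Joint horseshoe+ shrinkage}
\label{sec:prior}

As in \citet{arashi2026}, we take
\begin{eqnarray}
\beta_{jk}\sim\mathcal N(0,\tau^2\lambda_{jk}^2\eta_{jk}^2),\qquad
\omega_{kl}\sim\mathcal N(0,\rho^2\gamma_{kl}^2\zeta_{kl}^2)\ \ (k<l),\qquad
\omega_{kk}\sim\mathrm{Exp}(\theta/2),
\label{eq:prior}
\end{eqnarray}
with independent $\mathcal C^+(0,1)$ local scales
$\lambda_{jk},\eta_{jk},\gamma_{kl},\zeta_{kl}$. The joint law of all parameters
and hyperparameters is then conditioned on $\bO\succ0$. This is the convention
that underlies the samplers of \citet{li2019} and \citet{arashi2026}. Let
$\bar\omega=\tr(\bO)/q$. We compare three specifications of $(\tau,\rho,\theta)$.
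\begin{itemize}[leftmargin=2.6em]
\item[(P0)] \emph{Original prior.} $\tau,\rho\sim\mathcal C^+(0,1)$ and
$\theta>0$ is fixed.
\item[(P1)] \emph{Calibrated global scales.} $\theta>0$ is fixed, and
\[
\tau=\xi_1^4/\sqrt n,\qquad \rho=\bar\omega\,\xi_2^4/\sqrt n,\qquad
\xi_1\sim\mathrm{Beta}(1,pq),\qquad \xi_2\sim\mathrm{Beta}(1,Q),
\]
with $\xi_1,\xi_2$ drawn independently of each other and of the diagonal.
\item[(P2)] \emph{Proposed prior.} As (P1), but with $\theta\sim\mathrm{Exp}(1)$.
\end{itemize}
None of these uses $s_B$, $s_\Omega$ or the spectrum of $\bO_0$. Taking the global
scale to be a power of a beta variable is an idea of \citet{song2020} for normal
means. The other two changes concern the scale of $\bO$. The factor $\bar\omega$
makes $\tr\bO$ independent of $\bO/\tr\bO$ a priori. The prior on $\theta$ reduces
the slope of the log-prior of $t$ near the truth from order $q$ to order one.

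\section{Posterior computation}
\label{sec:computation}

Under (P2), the full conditionals of $\bB$, of the weights and of the local
scales are those of the original model. The new parameter is conjugate, with
$\theta\mid\cdot\sim\mathrm{Ga}(q+1,\,1+\tr(\bO)/2)$, and $\tau$ and $\rho$ each need a
univariate update. The column-wise draw of $\bO$ given $(\rho,\theta)$ can be kept
as a Metropolis--Hastings proposal. Its acceptance ratio is the ratio of the
prior densities of $\rho$ given the new and the old value of $\bar\omega$.

\section{Theoretical results}
\label{sec:theory}

The dimensions and the true parameters may depend on $n$, while the mixing law
and the constants below do not. Put $\bar s=s_B+s_\Omega+q$. We use the following
conditions.
\begin{itemize}[leftmargin=2.6em]
\item[(C1)] \emph{Dimension growth.} $\bar s\log(pq)=o(n)$ and
$s_B\log(1+\|\bB_0\|_{\max})=o(n)$.
\item[(C2)] \emph{Design regularity.} There are $c_0,c_1,c_2>0$ such that every
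$\vv\in\mathbb R^p$ with $k$ nonzero entries, where $H_p(k)\le c_0n$, satisfies
\[
\frac1n\sum_i|\xx_i^\top\vv|\ge c_1|\vv|,\qquad
\frac1n\sum_i(\xx_i^\top\vv)^2\le c_2|\vv|^2 .
\]
\item[(C3)] \emph{Spectrum of the precision.} The eigenvalues of $\bO_0$ lie in
$[\underline k,\overline k]$, where $0<\underline k<\overline k<\infty$.
\item[(C4)] \emph{Mixing law.} $\EE w_1<\infty$.
\item[(C5)] \emph{Leverage.} One of the following holds.
\begin{itemize}
\item[(a)] The $\xx_i$ are i.i.d.\ and independent of the errors, and for some
$K_0$ and all unit $\vv$ we have $\EE\exp\{(\xx_1^\top\vv)^2/K_0\}\le2$ and
$\EE(\xx_1^\top\vv)^2\ge1/K_0$.
\item[(b)] The design is fixed, satisfies (C2), and
$\|\bX\|_{\max}^2\,n\epsilon_n^4=o(1+q/\log n)$.
\end{itemize}
\end{itemize}

The first part of (C1) says only that $\bar\epsilon_n\to0$. Condition (C2)
involves sparse vectors only, so it permits $p\gg n$, and under (C5a) it holds
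with probability tending to one. Condition (C4) puts no restriction on small
weights, so the errors may have arbitrarily heavy tails. Condition (C5b) holds,
for example, for designs with bounded entries that satisfy (C2) when
$s_B+s_\Omega=O(q)$, $\log p=O(\log n)$ and $q\log^3n=o(n)$.
\citet{arashi2026} assumes only that $n^{-1}\bX^\top\bX$ is well conditioned.
Section~\ref{sec:lower} shows that under that assumption alone no estimator
attains even $\bar\epsilon_n$.

Let $M$ be a sufficiently large constant, depending only on the constants in the
conditions, the mixing law and $\theta$ when it is fixed. We call a sequence
$r_n$ \emph{admissible} if $r_n\ge M\epsilon_n$ for large $n$ and
$nr_n^2/\bar s\to\infty$. For every $M_n\to\infty$ the sequence $M_n\epsilon_n$ is
admissible. So is a large fixed multiple of $\bar\epsilon_n$ if $pq\to\infty$.

\subsection{Joint posterior contraction}

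\begin{theorem}[Joint contraction at the minimax rate]
\label{thm:contraction}
Assume \textnormal{(C1)} and \textnormal{(C3)}, and let $r_n$ be admissible.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item Under \textnormal{(C2)}, \textnormal{(C4)} and either of the priors
\textnormal{(P1)} and \textnormal{(P2)},
\[
\Pi\bigl(\|\bB-\bB_0\|_F+n^{-1/2}\|\bX(\bB-\bB_0)\|_F+\|\bGa-\bO_0\|_F+|t|>r_n
\bigm|\bY,\bX\bigr)\longrightarrow0
\]
in probability.
\item Under $t_\nu$ errors with any $\nu>0$, condition \textnormal{(C5)} and the
prior \textnormal{(P2)},
\begin{eqnarray}
\Pi\bigl(\|\bB-\bB_0\|_F+\|\bO-\bO_0\|_F>r_n\bigm|\bY,\bX\bigr)
&\longrightarrow&0
\label{eq:contraction}
\end{eqnarray}
in probability. Under \textnormal{(P1)} the same holds with radius
$r_n+Mq^{3/2}/n$.
\end{enumerate}
\end{theorem}

We always have $\epsilon_n=O(\bar\epsilon_n)$. The gain is a factor of order
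$\sqrt{\log(pq)}$ when $(s_B+s_\Omega)\log(pq)=O(q)$. Partial correlations depend
on $\bO$ only through $\bGa$, so part (a) covers them for every mixing law with a
finite mean. The proof is in Appendix~\ref{app:contraction}. Part (a) follows the
shell argument of \citet{ghosal2000}, with bounded test statistics and with ratios
of prior masses, as in \citet{castillo2015}. Part (b) gains the further factor
$\sqrt q$ for $t$ by analysing its conditional posterior directly.

\subsection{The cost of a fixed diagonal prior}

\begin{theorem}[Scale bias]
\label{thm:failure}
Consider $t_\nu$ errors, any design, and either of the priors \textnormal{(P0)}
and \textnormal{(P1)}. Assume \textnormal{(C3)}, $q/\sqrt n\to\infty$, $q=o(n)$ and
$\limsup\theta\tr(\bO_0)/(2q)<1$. Put $a_n=q^{3/2}/n$. There are $c,c'>0$ such
that, with probability tending to one,
\[
\Pi\bigl(n^{-1/2}\|\bX(\bB-\bB_0)\|_F\le c\min(1,a_n),\ \
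\|\bO-\bO_0\|_F\le c\,a_n\bigm|\bY,\bX\bigr)\le e^{-c'q^2/n}.
\]
\end{theorem}

Take $p=1$, $\xx_i=1$, $\bB_0=(1,0,\dots,0)$, $\bO_0=\theta^{-1}\bI_q$, $\nu=4$ and
$q=o(n/\log n)$. This is a $t$ model of the kind covered by Theorem~1 of
\citet{arashi2026}. Theorem~\ref{thm:failure} contradicts that result as soon as
$q/\sqrt{n\log n}\to\infty$. For $q\ge n^{2/3}$, a ball of fixed radius around the
truth has vanishing posterior mass, although $\bar\epsilon_n\to0$. The argument
given there builds its tests conditionally on the weights, which hides the loss
of information about $t$. The same example satisfies (C5b), so under (P2) the
posterior contracts at rate $\sqrt{q/n}$.

Calibrating $\tau$ and $\rho$ does not remove the bias. If the assumptions of
Theorems~\ref{thm:contraction}(b) and~\ref{thm:failure} both hold and
$a_n/\epsilon_n\to\infty$, then under (P1) the posterior error $\|\bO-\bO_0\|_F$ is
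of exact order $q^{3/2}/n$. The proof of Theorem~\ref{thm:failure}, in
Appendix~\ref{app:failure}, rescales $\bO$ and $\rho$ together.
\citet[Proposition~11]{arashisad2026} use such a rescaling for another purpose,
to improve the mixing of their sampler.

\subsection{The coefficient matrix at its own rate}

\begin{theorem}[Oracle rate for the coefficients]
\label{thm:own}
Consider $t_\nu$ errors and the prior \textnormal{(P2)}. Assume
\textnormal{(C1)}, \textnormal{(C3)}, \textnormal{(C5a)} and
$\epsilon_n\log n\to0$. If $r_n\ge M\epsilon_B$ and $nr_n^2/s_B\to\infty$, then
\[
\Pi\bigl(\|\bB-\bB_0\|_F>r_n\bigm|\bY,\bX\bigr)\longrightarrow0
\]
in probability.
\end{theorem}

No relation between $\epsilon_B$ and $\epsilon_\Omega$ is required. For instance,
if $s_B$ is bounded, $s_\Omega\le q\asymp n^{0.9}$ and $p$ is polynomial in $n$,
the rate is $(\log n/n)^{1/2}$, whereas \eqref{eq:oldrate} is of order
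$n^{-0.05}(\log n)^{1/2}$. Symmetry of the errors is the classical reason why
regression coefficients can be estimated adaptively \citep{bickel1982,chae2019}.
In Appendix~\ref{app:own} we use it in the following form. The conditional
posterior of $\bO$ given $\bB=\bB_0$ does not depend on the signs of the error
vectors, so it can be treated as fixed when we average over those signs.

\subsection{Minimax lower bounds}
\label{sec:lower}

Let $\Theta$ be the set of pairs $(\bB_0,\bO_0)$ with at most $s_B$ nonzero
coefficients and at most $s_\Omega$ edges that satisfy $\|\bB_0\|_{\max}\le1$
and (C3).

\begin{theorem}[Optimality]
\label{thm:lower}
Assume \textnormal{(C2)}, \textnormal{(C4)} and $\epsilon_n\to0$. There is $c>0$ such
that, for large $n$ and all estimators $\widehat\bB$ and $\widehat\bO$,
\[
\sup_\Theta\PP\bigl(\|\widehat\bB-\bB_0\|_F\ge c\,\epsilon_B\bigr)\ge c,\qquad
\sup_\Theta\PP\bigl(\|\widehat\bO-\bO_0\|_F\ge c\,\epsilon_\Omega\bigr)\ge c .
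\]
\end{theorem}

This is a standard application of Fano's method, given in
Appendix~\ref{app:lower}. It shows that the rates $\epsilon_n$ and $\epsilon_B$ in
Theorems~\ref{thm:contraction} and~\ref{thm:own} are exact.

We can now see why eigenvalue bounds on the design are not enough. Take
$\bX=\sqrt n\,\bI_n$, $q=2$, $\bO_0=\bI_2$ and $t_\nu$ errors. Compare $\bB_0=\bm0$
with a matrix whose only nonzero entry equals $a/\sqrt n$ and lies in a uniformly
chosen row of the first column. The likelihood ratio of the affected observation
is at most $C(1+a)^{\nu+2}$, so the $\chi^2$ divergence of the mixture from the
null is at most $C(1+a)^{\nu+2}/n$. This tends to zero for $a=n^{1/(2\nu+4)}$.
Hence no estimator has error $O(\bar\epsilon_n)=O(\sqrt{\log n/n})$ uniformly over
these matrices.

\section{Discussion}
\label{sec:discussion}

Heavy-tailed errors of the form \eqref{eq:lik} cost nothing in the rate of
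estimation of the coefficients and of the shape of the precision matrix. They do
make the posterior of the overall scale sensitive to the prior. For $t$ errors
the prior (P2) removes this sensitivity and gives the exact minimax rate.

Several cases are not covered. Our upper bounds use the calibrated global scales,
and we prove none for half-Cauchy $\tau$ and $\rho$. For mixing laws other than the
gamma we obtain only the rate $\epsilon_n$ for $t$, which gives the full Frobenius
rate when $q$ is bounded. We treat $\nu$ as known. We also leave aside the skewed
families of \citet{arashi2026}, which need a prior on the skewness parameters and
lack the symmetry used in our proofs.

\appendix
\section*{Appendix: proofs}
\addcontentsline{toc}{section}{Appendix}

The letters $c,C$ denote positive constants that may change from line to line and
depend on the same quantities as $M$. A subscript marks any further dependence.
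All statements are for large $n$. The local scales are integrated out, and their
letters are reused. We write $\vartheta=(\bB,\bO)$, $\PP_0$ for the true law,
$\ell$ for the log-likelihood, $\Lambda(\vartheta)=e^{\ell(\vartheta)-\ell(\vartheta_0)}$, and
\[
\begin{gathered}
\bD=\bB-\bB_0,\qquad \mm_i=\bD^\top\xx_i,\qquad
\mu^2=\frac1n\sum_i|\mm_i|^2,\qquad \ee_i=\yy_i-\bB_0^\top\xx_i,\\
d(\vartheta)=\|\bD\|_F+\|\bA\|_F+|t|.
\end{gathered}
\]
Under $\PP_\vartheta$ we have $\ee_i=\mm_i+w_i^{-1/2}\bS^{1/2}\zz_i$ with standard
normal $\zz_i$.

\section{Prior mass and tests}
\label{app:tools}

\subsection{Standard bounds}

Let $P_{\mm,\bO}$ be the law of one observation with location $\mm$. Suppose that
the spectra of $\bO$ and $\bO'$ lie in a fixed compact subset of $(0,\infty)$.
Revealing the weight can only increase the Kullback--Leibler divergence, so (C4)
and Pinsker's inequality give
\begin{eqnarray}
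\|P_{\mm,\bO}-P_{\mm',\bO'}\|_{\mathrm{TV}}^2\le
\mathrm{KL}(P_{\mm,\bO},P_{\mm',\bO'})\le
C\bigl(|\mm-\mm'|^2+\|\bO-\bO'\|_F^2\bigr).
\label{eq:kl}
\end{eqnarray}
We also use two standard facts \citep[Chapters~4 and~8]{vershynin2018}.
\begin{itemize}[leftmargin=2.6em]
\item[(F1)] For i.i.d.\ data and a class of sets of VC dimension $V$, the largest
deviation of empirical from true probabilities exceeds $C\sqrt{V/n}+a$ with
probability at most $e^{-2na^2}$.
\item[(F2)] A $j\times k$ matrix with independent rows that satisfy the exponential
moment bound in (C5a) has squared spectral norm at most $CK_0(j+k+a)$ with
probability at least $1-e^{-a}$.
\end{itemize}
Under (C5a), (F2) and a union bound show that, with probability tending to one,
\begin{eqnarray}
\sum_{i\in J}(\xx_i^\top\vv)^2\le C\{|J|\log n+H_p(k)\}|\vv|^2
\quad\text{for all $J$, $k$ and $k$-sparse $\vv$},
\label{eq:submatrix}
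\end{eqnarray}
and that the upper bound in (C2) holds. For a fixed unit $\vv$, H\"older's
inequality gives $\EE|\xx_1^\top\vv|\ge c$. Hence
$n^{-1}\sum_i|\xx_i^\top\vv|\ge c/2$ outside an event of probability $e^{-c'n}$. A
union bound over a fine net of size $e^{CH_p(k)}$ then gives the lower bound in (C2)
for small $c_0$.

\subsection{Prior mass}

Let $\pi$ be the horseshoe+ density with global scale one. Put
$\pi_\sigma(x)=\pi(x/\sigma)/\sigma$ and $\bar\pi(x)=\log(e+|x|)/(1+x^2)$. The
product of two half-Cauchy variables has density proportional to
$(\log y)/(y^2-1)$. Substituting $y=|x|z$ in the normal mixture over $y\ge1$ gives
$\pi(x)\asymp\bar\pi(x)$ for $|x|\ge1$, since the scales $y<1$ contribute at most
$e^{-x^2/2}$. Therefore
\begin{eqnarray}
c\,\sigma\bar\pi(x)\le\pi_\sigma(x)\le C\bar\pi(x)\quad(|x|\ge1,\ \sigma\le1),
\qquad \int|x|^{1/2}\pi_\sigma(x)\,dx\le C\sigma^{1/2}.
\label{eq:tail}
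\end{eqnarray}
Moreover $\bar\pi(x)\le C(1+|x-x'|)^3\bar\pi(x')$ for all $x,x'$.

\begin{lemma}[Prior mass]
\label{lem:prior}
Let $\xi\sim\mathrm{Beta}(1,D)$ and, given $\xi$, let $\vv\in\mathbb R^D$ have
i.i.d.\ coordinates with density $\pi_{\xi^4}$. Let $\vv_0$ vanish outside a set $S$
of size $s\ge1$. Put $\kappa(\vv)=\sum_{j\notin S}\min(1,|v_j|)$ and
\[
\cK=\Bigl\{\max_{j\in S}|v_j-v_{0j}|\le2,\ \ \max_{j\notin S}|v_j|\le1,\ \
\kappa(\vv)\le s\Bigr\}.
\]
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
\item $\Pi(\cK)\ge e^{-CH_D(s)}\prod_{j\in S}\bar\pi(v_{0j})$.
\item For every $L\ge H_D(s)$ there is an integer $k=k(L)\in[s,D]$ with
$H_D(k)\le CL$ and $\Pi(\kappa>k)\le e^{-L}$.
\item For all $\alpha,R>0$,
$\Pi(|\vv-\vv_0|\le R)\le\Pi(\cK)\exp\{C_\alpha H_D(s)+\alpha R^2\}$. Intersecting
the event on the left with $\{\kappa>k(L)\}$ multiplies this bound by $e^{-L}$.
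\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_j=\min(1,|v_j|)$. By \eqref{eq:tail}, $\EE(b_j\mid\xi)\le C\xi^2$.

(i) Fix a small constant $a$. The event $as/(2D)\le\xi\le as/D$ has probability at
least $e^{-Cs}$. Given such a $\xi$, the coordinates outside $S$ all lie in $[-1,1]$
with probability at least $(1-Ca^2s/D)^D\ge e^{-s}$. Conditionally on that event,
$\kappa$ has mean at most $s/2$, so $\kappa\le s$ with probability at least $1/2$.
For $j\in S$, the interval $[v_{0j}-2,v_{0j}+2]$ contains a unit interval outside
$(-1,1)$. By \eqref{eq:tail} it has probability at least
$c(s/D)^4\bar\pi(v_{0j})$. Multiplying these bounds gives (i).

(ii) Let $N$ be a sum of independent Bernoulli variables with means $b_j$,
$j\notin S$. The $k$th elementary symmetric polynomial of these $b_j$ equals
$\EE\binom Nk\ge\EE(N-k+1)=\kappa-k+1$, so it is at least one when $\kappa\ge k$.
Markov's inequality and $\EE\xi^{2k}\le(2k/D)^{2k}$ give, for some $C_0\ge1$,
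\[
\Pi(\kappa\ge k)\le\binom Dk C^k\,\EE\xi^{2k}\le(C_0k/D)^k .
\]
If $L\ge D/(3eC_0^2)$, take $k=D$, so that $\kappa>k$ is impossible. Otherwise take
the least $k$ with $H_D(k)\ge2L$. Then
$s\le k\le H_D(k)\le2L+H_D(1)\le3L\le D/(eC_0^2)$, and hence
$(C_0k/D)^k\le e^{-H_D(k)/2}\le e^{-L}$.

(iii) Splitting the integral at $|x|=1$ gives
$\int e^{-\alpha(x-x_0)^2}\pi_\sigma(x)\,dx\le C_\alpha\bar\pi(x_0)$, uniformly in
$\sigma\le1$ and $x_0$. So for every $\xi$,
\[
\Pi\bigl(|\vv_S-\vv_{0S}|\le R\bigm|\xi\bigr)\le
e^{\alpha R^2}C_\alpha^s\prod_{j\in S}\bar\pi(v_{0j}).
\]
Given $\xi$, $\vv_S$ is independent of $\kappa$. Now apply (i) and (ii).
\end{proof}

Under (P1) and (P2) we work with the prior before conditioning on $\bO\succ0$ and
set $\Lambda=0$ off the positive-definite cone. This leaves the posterior
unchanged. The diagonal of $\bO$ and the vectors
\[
\vv_B=\sqrt n\,\vecop(\bB)\in\mathbb R^{pq},\qquad
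\vv_\Omega=\sqrt n\,(\omega_{kl}/\bar\omega)_{k<l}\in\mathbb R^{Q}
\]
are then independent, and Lemma~\ref{lem:prior} applies to both vectors. Denote
the two sets $\cK$ by $\cK_B$ and $\cK_\Omega$, and the two sets
$\{\kappa\le k(L)\}$ by $\cF_B(L)$ and $\cF_\Omega(L)$. Our sieve is
$\cF(L)=\cF_B(L)\times\cF_\Omega(L)$.

If $\kappa(\vv)\le k$, write $\vv-\vv_0=\vv'+\vv''$, where $\vv'$ is the restriction
of $\vv-\vv_0$ to $S$ and to the at most $k$ other indices with $|v_j|>1$. Then
$\|\vv''\|_\infty\le1$ and $\|\vv''\|_1\le k$. So $\vv''$ is a convex combination of
$k$-sparse vectors with entries in $\{0,\pm1\}$. For $\bB\in\cF_B(L)$ this gives
$\bD=\bD'+\bD''$. Here $\bD'$ has at most $2k$ nonzero entries, and $\bD''$ is a
convex combination of $k$-sparse matrices of Frobenius norm at most $\sqrt{k/n}$.
If $L/n$ is below a small constant, (C2) applies to every column of these
matrices. Consequently
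\begin{eqnarray}
n^{-1/2}\|\bX\bD''\|_F\le C\sqrt{k/n},\qquad
\mu\le C\bigl(\|\bD\|_F+\sqrt{k/n}\bigr),\qquad k\le CL.
\label{eq:pred}
\end{eqnarray}

\subsection{Tests}

\begin{lemma}[Tests]
\label{lem:tests}
Under \textnormal{(C1)--(C4)} there are $\eta,c_*>0$ with the following property.
Let $0<r\le1$ and $L=\eta nr^2$. In each of the two cases below there is a test
$\phi_r$ of $\vartheta_0$ whose error probabilities are at most $Ce^{-c_*nr^2}$,
uniformly over the alternatives.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item $L\ge n\epsilon_n^2$, and the alternatives are the $\vartheta\in\cF(L)$ with
$d(\vartheta)\ge r$.
\item $L\ge n\epsilon_B^2$, and the alternatives are the $(\bB,\bO_0)$ with
$\bB\in\cF_B(L)$ and $\|\bD\|_F\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a large constant $K\ge1/\underline k$ and then small constants
$\gamma,\delta,\eta$, in this order. Let $\zeta=Z/\sqrt{w_1}$ with $Z$ standard
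normal. Its law is symmetric and unimodal. The statistics in Steps 2--4 are
averages of independent variables in $[-1,1]$. By Hoeffding's inequality, a shift
of size $a$ in the mean of such a statistic is detected with both error
probabilities at most $2e^{-na^2/8}$.

\emph{Step 1: spectrum.} Reject if the empirical and null probabilities of some
slab $\{|\uu^\top\ee|\le a\}$ differ by more than $1/4$. Slabs have VC dimension
$O(q)=o(n)$, so by (F1) the type I error is at most $e^{-cn}$. Choose constants
$0<a_1<a_2$ such that, for all unit $\uu$, the null probability is at most $1/8$ at
$a=a_1$ and at least $7/8$ at $a=a_2$.

If $\uu^\top\bS\uu>K$ for some unit $\uu$, then
$\PP_\vartheta(|\uu^\top\ee_i|\le a_2)\le\PP(\sqrt K|\zeta|\le a_2)\le1/8$ for every
$i$. Suppose instead that $\uu^\top\bS\uu<1/K$ and $\mu\le a_1/16$. Then at least
$7n/8$ rows have $|\mm_i|\le a_1/2$, and each of them has
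$\PP_\vartheta(|\uu^\top\ee_i|\le a_1)\ge7/8$. In both cases the type II error is at
most $e^{-cn}$.

\emph{Step 2: coefficients.} Suppose that $\|\bS\|_2\le K$, $\bB\in\cF_B(L)$ and
$\|\bD\|_F\ge\delta^2r$. Put $R=\|\bD'\|_F$. For small $\eta$ we have
$R\ge\delta^2r/2$ and $\sqrt{k/n}\le\gamma R$. Take a $\gamma$-net of the unit sphere
on each support formed by the union of $S$ with a set of $k$ indices. Together
the nets have at most $\binom{pq}{k}(3/\gamma)^{2k}\le e^{C_\gamma L}$ points. Let
$\bD_1$ be a point within $\gamma$ of $\bD'/R$ in a net whose support contains that
of $\bD'$. Put $\mm_i^1=\bD_1^\top\xx_i$ and $b_i=|\mm_i/R-\mm_i^1|$. By (C2) and
\eqref{eq:pred}, $n^{-1}\sum_ib_i\le C\gamma$.

Applying (C2) to the columns of $\bD_1$ and using Minkowski's inequality gives
$n^{-1}\sum_i|\mm_i^1|\ge c_1$ and $n^{-1}\sum_i|\mm_i^1|^2\le c_2$. By the
Cauchy--Schwarz inequality, $J=\{i:|\mm_i^1|\ge c_1/2\}$ has at least
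$nc_1^2/(4c_2)$ elements. With $\uu_i=\mm_i^1/|\mm_i^1|$ and
$\psi(x)=\max\{-1,\min(x,1)\}$, define
\[
T=\frac1n\sum_{i\in J}\psi(\uu_i^\top\ee_i).
\]
Its null mean is zero. Under $\PP_\vartheta$ the $i$th term has mean
$\Psi_i(\uu_i^\top\mm_i)$, where $\Psi_i(x)=\EE\psi(x+\sigma_i\zeta)$ and
$\sigma_i^2\le K$. The function $\Psi_i$ is odd and nondecreasing, and
$c\min(x,1)\le\Psi_i(x)\le\min(x,1)$ for $x\ge0$. Also
$\uu_i^\top\mm_i\ge R(c_1/2-b_i)$. Treating $b_i\le c_1/4$ and $b_i>c_1/4$
separately, we find $\Psi_i(\uu_i^\top\mm_i)\ge\min(R,1)(c-Cb_i)$. For small
$\gamma$ it follows that $\EE_\vartheta T\ge c\delta^2r$.

\emph{Step 3: shape.} Suppose that $\bO\in\cF_\Omega(L)$ has spectrum in $[1/K,K]$,
that $\mu\le C\delta^2r$ and that $R=\|\bA\|_F\ge\delta r$. Then $\bI+\bA$ has
spectrum in $[1/K',K']$ for a constant $K'$. The off-diagonal entries of
$\bGa-\bO_0$ outside the index set of $\vv_\Omega'$ are those of
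$e^{-t}\bar\omega\,\vv_\Omega''/\sqrt n$, and $e^{-t}\bar\omega\le\overline k$. So
for small $\eta$, the direction $\bA/R$ lies within $\gamma/4$ of one of $\binom Qk$
subspaces of dimension at most $q+2k$. A maximal $\gamma$-separated set of such
directions therefore has at most
$\binom Qk(C/\gamma)^{q+2k}\le e^{C_\gamma L}$ elements. Let $\bA_1$ be an element
within $\gamma$ of $\bA/R$. It has trace zero and Frobenius norm one.

Put $W(\zz)=\zz^\top\bA_1\zz$. Our statistic is the fraction of rows with
$W(\bO_0^{1/2}\ee_i)>0$. This event is invariant under positive rescaling of
$\ee_i$. Under $(\bB_0,\bO)$ the mean of the statistic is thus $F(\bA)$, the
probability that $W>0$ under $\mathcal N_q(\bm0,(\bI+\bA)^{-1})$. We claim that
\begin{eqnarray}
F(\bm0)-F(\bA)\ge c\min(R,1).
\label{eq:shapegap}
\end{eqnarray}
Under $\mathcal N_q(\bm0,\bI)$ we have $\EE W=0$, $\EE W^2=2$ and $\EE W^4\le60$.
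Hence $\EE|W|\ge c$ and $F(\bm0)\ge c$. Under
$\mathcal N_q(\bm0,(\bI+\bA)^{-1})$ the variance of $W$ is at most $2K'^2$, and its
mean is
\[
-\tr\{\bA_1\bA(\bI+\bA)^{-1}\}\le-R(1/K'-\gamma K')\le-R/(2K').
\]
Chebyshev's inequality proves \eqref{eq:shapegap} for $R\ge R_0$, where the
constant $R_0$ does not depend on $\gamma$.

For $R\le R_0$ and small $\gamma$, the matrices $\bI+a\bA_1$, $0\le a\le R$, have
spectrum in $[1/(2K'),2K']$. The corresponding normal laws form an exponential
family in $a$ with sufficient statistic $-W/2$. So $a\mapsto F(a\bA_1)$ has
derivative $-\mathrm{Cov}_a(\ind\{W>0\},W)/2\le0$. This derivative equals
$-\EE|W|/4\le-c$ at zero, and the second derivative is bounded in absolute value
by $\mathrm{Var}_a(W)\le C$. Therefore $F(\bm0)-F(R\bA_1)\ge c\min(R,1)$. Since
$|F(\bA)-F(R\bA_1)|\le C\gamma R$ by \eqref{eq:kl}, the claim follows.

By \eqref{eq:kl} again, replacing $\bB_0$ by $\bB$ changes the mean of the
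statistic by at most $C\mu$. The total shift is at least
$c\delta r-C\delta^2r\ge c\delta r/2$.

\emph{Step 4: scale.} Keep the assumptions on the spectrum and on $\mu$, and
suppose that $\|\bA\|_F<\delta r$ and $|t|\ge r/2$. Under $\PP_0$,
$\log(\ee_i^\top\bO_0\ee_i/q)$ has the law of $\log\{\chi_q^2/(qw_1)\}$. These laws
are tight uniformly in $q$, so some interval of length $r/2$ has probability at
least $cr$. Use the empirical distribution function at its two endpoints. Under
$(\bB_0,e^t\bO_0)$ the law is translated by $-t$, so one of the two means shifts by
at least $cr$. By \eqref{eq:kl}, passing to $(\bB,\bO)$ changes the means by at
most $C\delta r$.

\emph{Step 5: conclusion.} For (a), reject if any of the tests above rejects.
Take an alternative $\vartheta$. If $\|\bS\|_2>K$, Step 1 applies. If not, and
$\|\bD\|_F\ge\delta^2r$, Step 2 applies. In the remaining cases
$\mu\le C\delta^2r$ by \eqref{eq:pred}. Then Step 1 applies if $\|\bO\|_2>K$, and
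Step 3 or Step 4 applies otherwise. Each test has error probabilities at most
$2e^{-c\delta^4nr^2}$, and there are at most $Ce^{C_\gamma\eta nr^2}$ tests. Taking
$\eta$ small proves (a). For (b), use Step 2 alone.
\end{proof}

\section{Proof of Theorem~\ref{thm:contraction}}
\label{app:contraction}

Replacing $r_n$ by $\min(r_n,M_n\epsilon_n)$ with $M_n\to\infty$ slowly, we may
assume that $r_n\to0$ and, under (C5b), that the growth condition there holds with
$r_n$ in place of $\epsilon_n$. It suffices to obtain radii $Cr_n$, because $C$ can
be absorbed into $M$.

\subsection{Part (a)}

Put $\mathcal U(r)=\{d\le r\}\cap\cF(\eta nr^2)$. By \eqref{eq:pred} it is enough to
prove that
\begin{eqnarray}
\Pi\{\mathcal U(r_n)\mid\bY,\bX\}\longrightarrow1\quad\text{in probability}.
\label{eq:U}
\end{eqnarray}

\emph{Step 1: the denominator.} Let $\cK$ be the set where $\vv_B\in\cK_B$,
$\vv_\Omega\in\cK_\Omega$ and $|\omega_{kk}-\omega_{0,kk}|\le n^{-1/2}$ for all $k$. On
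$\cK$ we have $|\bar\omega-\bar\omega_0|\le n^{-1/2}$. Since
$\|\bO_0\|_F\le\overline k\sqrt q$, it follows that
$n\|\bO-\bO_0\|_F^2\le C\bar s$, and in particular $\bO\succ0$. Also $n\mu^2\le Cs_B$,
by \eqref{eq:pred} with $k=s_B$. By \eqref{eq:kl} and
$\EE_0(\log\Lambda)_+\le\EE_0\Lambda=1$, we get $\EE_0(\log\Lambda)_-\le C\bar s$ on
$\cK$. The inequalities of Jensen and Markov now give
\begin{eqnarray}
\int\Lambda\,d\Pi\ge\Pi(\cK)\exp\{-O_P(\bar s)\}.
\label{eq:denominator}
\end{eqnarray}
The prior density of the diagonal is
\begin{eqnarray}
(\theta/2)^qe^{-\theta\tr(\bO)/2}\ \ \text{under (P1)},\qquad
2\,q!\,(2+\tr\bO)^{-q-1}\ \ \text{under (P2)}.
\label{eq:diag}
\end{eqnarray}
Both lie between $e^{-Cq}$ and $e^{Cq}$ when $\tr\bO\asymp q$. Condition (C1) implies
$\bar s\log n=o(n)$, because either $\bar s\le\sqrt n$ or $\log n\le C\log(pq)$. Hence
Lemma~\ref{lem:prior}(i) gives $\Pi(\cK)\ge e^{-o(n)}$.

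\emph{Step 2: local prior mass.} Let $M\epsilon_n\le r\le1/4$. On $\{d\le2r\}$ we have
$\tr\bO\asymp q$. The vector $\vv_\Omega$ depends only on $\bGa$, and
$|\tr(\bGa-\bO_0)|/q\le Cr/\sqrt q$. So $\vv_\Omega$, like $\vv_B$, is within
$C\sqrt n\,r$ of its true value. The diagonal is within $Cr$ of the segment
$\{e^t\diag(\bO_0):|t|\le2r\}$, so it lies in a union of $C\sqrt q$ balls of radius
$Cr$. The prior mass of these diagonals, divided by that of the cube in $\cK$, is
at most $(Cnr^2/q)^{q/2}\le\exp(C_\alpha q+\alpha nr^2)$. With
Lemma~\ref{lem:prior}(iii) we obtain, for every $\alpha>0$,
\[
\frac{\Pi(d\le2r)}{\Pi(\cK)}\le e^{C_\alpha n\epsilon_n^2+\alpha nr^2},\qquad
\frac{\Pi\bigl(\{d\le2r\}\setminus\cF(\eta nr^2)\bigr)}{\Pi(\cK)}
\le2e^{C_\alpha n\epsilon_n^2+(\alpha-\eta)nr^2}.
\]

\emph{Step 3: summing over shells.} Take $\alpha=\min(c_*,\eta)/4$ and $M$ large.
Fubini's theorem and Lemma~\ref{lem:tests}(a) give
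\[
\EE_0\Bigl[(1-\phi_r)\int_{\mathcal U(2r)\setminus\mathcal U(r)}\Lambda\,d\Pi\Bigr]
\le C\,\Pi(\cK)e^{-cnr^2}.
\]
Apply this to every $r=2^jr_n\le1/4$, $j\ge0$. Let $r^*\in(1/4,1/2]$ be the next
radius in this sequence. Lemmas~\ref{lem:prior}(ii) and~\ref{lem:tests}(a) give
\[
\EE_0\Bigl[(1-\phi_{r^*})\int_{\mathcal U(r^*)^c}\Lambda\,d\Pi\Bigr]
\le Ce^{-cn}\le\Pi(\cK)e^{-cn/2}.
\]
These regions cover $\mathcal U(r_n)^c$. The type I errors sum to $o(1)$, and the
displayed bounds sum to at most $C\Pi(\cK)e^{-cnr_n^2}$. Since
$nr_n^2/\bar s\to\infty$, \eqref{eq:denominator} yields \eqref{eq:U}.
\hfill$\square$

\subsection{The score for the scale}

From here until the end of Appendix~\ref{app:own} the errors are $t_\nu$. We
replace $\ee_i$ and $\mm_i$ by $\bO_0^{1/2}\ee_i$ and $\bO_0^{1/2}\mm_i$, and write
$\bS_0^{1/2}\bO\bS_0^{1/2}=\bI+\bG$. By (C3), this changes norms only by constant
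factors. The conditional mean of the $i$th weight under $\PP_\vartheta$ is
\[
\hw_i(\vartheta)=\frac{\nu+q}{\nu+(\ee_i-\mm_i)^\top(\bI+\bG)(\ee_i-\mm_i)} .
\]
Put $\hw_i^0=\hw_i(\vartheta_0)$ and $W_j(\vartheta)=n^{-1}\sum_i\hw_i(\vartheta)^j$.
Differentiating the $t$ log-likelihood gives
\begin{eqnarray}
\frac{\partial}{\partial h}\,\ell(\bB,e^h\bO)=U(\bB,e^h\bO),\qquad
U(\vartheta)=\frac\nu2\sum_i\{\hw_i(\vartheta)-1\},
\label{eq:score}
\end{eqnarray}
which is the calculation behind the likelihood identity of \citet{kent1994}. The
derivative decreases in $h$, so $h\mapsto\ell(\bB,e^h\bO)$ is concave.

Under $\PP_0$ the $\hw_i^0=\EE_0(w_i\mid\ee_i)$ are i.i.d.\ with mean one. By Jensen's
inequality their moments and exponential moments are bounded by those of $w_1$. In
particular $U(\vartheta_0)=O_P(\sqrt n)$. The directions $\uu_i=\ee_i/|\ee_i|$ are
uniform on the sphere, so (F2) applies to $\sqrt q\,\uu_i$. If $q\le n$, the
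following event $\mathcal E_0$ therefore has probability tending to one:
\[
W_4(\vartheta_0)\le C,\quad \max_i\hw_i^0\le C\log n,\quad
\Bigl\|\sum_i\uu_i\uu_i^\top\Bigr\|_2\le\frac{Cn}{q},\quad
\frac1n\sum_i\frac{\hw_i^0|\ee_i|^2}{\nu+|\ee_i|^2}\ge c .
\]
For the last bound, $|\ee_i|^2/(\nu+|\ee_i|^2)$ is $\mathrm{Beta}(q/2,\nu/2)$, so the
summands have mean $q/(q+\nu+2)$.

\begin{lemma}[Stability of the weights]
\label{lem:weights}
On $\mathcal E_0$, every $\vartheta$ satisfies
\begin{eqnarray}
\frac1n\sum_i\{\hw_i^0-\hw_i(\vartheta)\}\le
\frac{C}{\sqrt q}\Bigl\{\|\bG\|_F+(1+\|\bG\|_F)^{1/2}\mu\Bigr\}.
\label{eq:onesided}
\end{eqnarray}
If in addition $\|\bG\|_2\le1/2$, then
\begin{eqnarray}
\frac1n\sum_i|\hw_i(\vartheta)-\hw_i^0|\le
\frac{C}{\sqrt q}\Bigl\{\|\bG\|_F+\bigl(1+W_3(\vartheta)^{1/2}\bigr)\mu\Bigr\}.
\label{eq:twosided}
\end{eqnarray}
\end{lemma}

\begin{proof}
Let $b_i=|\uu_i^\top\bG\uu_i|$, $\hw_i=\hw_i(\vartheta)$ and $\hw_i'=\hw_i(\bB_0,\bO)$.
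On $\mathcal E_0$ we have
$n^{-1}\sum_ib_i^2\le n^{-1}\sum_i|\bG\uu_i|^2\le C\|\bG\|_F^2/q$. The inequality
$|\sqrt{a+b}-\sqrt a|\le|b|/\sqrt a$ and the triangle inequality give
\[
|(\hw_i')^{-1/2}-(\hw_i^0)^{-1/2}|\le(\hw_i^0)^{-1/2}b_i,\qquad
|\hw_i^{-1/2}-(\hw_i')^{-1/2}|\le(1+\|\bG\|_2)^{1/2}|\mm_i|/\sqrt q .
\]
By convexity of $y\mapsto y^{-2}$,
\[
\hw_i^0-\hw_i\le2\hw_i^0b_i+2(\hw_i^0)^{3/2}(1+\|\bG\|_2)^{1/2}|\mm_i|/\sqrt q ,
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:onesided}. If $\|\bG\|_2\le1/2$,
then $\hw_i'\le2\hw_i^0$ and $|\hw_i'-\hw_i^0|\le2\hw_i^0b_i$. By the mean value
theorem, $|\hw_i-\hw_i'|\le C\max(\hw_i,\hw_i')^{3/2}|\mm_i|/\sqrt q$. The
Cauchy--Schwarz inequality now gives \eqref{eq:twosided}.
\end{proof}

\subsection{Part (b)}

Write $r=r_n$. Part (a) applies, conditionally on $\bX$ in case (C5a). Call a pair
$(\bB,\bGa)$ \emph{regular} if $\|\bA\|_F+\mu\le Cr$ and $W_3(\bB,\bGa)\le C$. The
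second requirement excludes coefficient matrices that nearly interpolate some
rows, because such rows would dominate the score \eqref{eq:score}. Steps 1 and 2
show that regular pairs have posterior probability tending to one. By
\eqref{eq:U}, only $W_3$ needs attention.

\emph{Step 1: regularity under} (C5b). On $\mathcal U(r)$ the entrywise $\ell_1$ norm
of $\bD$ is at most $\sqrt{2k}\,r+k/\sqrt n\le C\sqrt n\,r^2$. So
$\max_i|\mm_i|^2=o(1+q/\log n)$. On $\mathcal E_0$ we have
$\nu+|\ee_i|^2\ge c(1+q/\log n)$ for all $i$. Hence $\hw_i(\bB,\bGa)\le C\hw_i^0$ for
all $i$, which bounds $W_3$.

\emph{Step 2: regularity under} (C5a). We leave out one observation at a time.
Restrict the prior to the nonrandom set $\{d\le r\}$. Let $\Pi^*$ be the resulting
posterior, and let $\Pi^*_{-i}$ be the posterior without $(\xx_i,\yy_i)$. Let
$\Lambda_i$ be the likelihood ratio of observation $i$ and
$Z_i=\int\Lambda_i\,d\Pi^*_{-i}$. Then $d\Pi^*=Z_i^{-1}\Lambda_i\,d\Pi^*_{-i}$, and
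$\Pi^*_{-i}$ is independent of $(\xx_i,\yy_i)$. By Jensen's inequality,
$\PP_\vartheta\{\hw_i(\vartheta)>a\}\le e^{-\nu a/4}\EE e^{\nu w_1/4}=2^{\nu/2}e^{-\nu a/4}$.
Consequently
\[
\EE_0\,\Pi^*(\hw_i>a)\le\PP_0(Z_i<e^{-\nu a/8})+2^{\nu/2}e^{-\nu a/8}.
\]
Integrate against $4a^3\,da$ and use
$\log Z_i\ge\int\log\Lambda_i\,d\Pi^*_{-i}$. This gives
\begin{eqnarray}
\EE_0\int\hw_i^4\,d\Pi^*\le C+C\,\EE_0(\log Z_i)_-^4
\le C+C\sup_{d(\vartheta)\le r}\EE_0\{\log\Lambda_i(\vartheta)\}_-^4 .
\label{eq:loo}
\end{eqnarray}
Represent $\PP_\vartheta$ as a normal mixture with precision $\bGa$ and weight
$e^tw_i$. Then $\Lambda_i=\EE_0(\Lambda_i^\circ\mid\xx_i,\yy_i)$, where, with
$\zz_i=\sqrt{w_i}\,\ee_i$,
\begin{eqnarray*}
\log\Lambda_i^\circ&=&-\tfrac\nu2\{t+w_i(e^{-t}-1)\}
+\tfrac12\log\det(\bI+\bA)-\tfrac12\zz_i^\top\bA\zz_i\\
&&{}+\sqrt{w_i}\,\mm_i^\top(\bI+\bA)\zz_i-\tfrac12w_i\,\mm_i^\top(\bI+\bA)\mm_i .
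\end{eqnarray*}
Since $\tr\bA=0$, we have $|\log\det(\bI+\bA)|\le\|\bA\|_F^2$ and
$\EE_0(\zz_i^\top\bA\zz_i)^4\le60\|\bA\|_F^4$. Under (C5a),
$\EE|\mm_i|^8\le C\|\bD\|_F^8$, and $w_i,\zz_i,\xx_i$ are independent. So
$\EE_0|\log\Lambda_i^\circ|^4\le C$. By the conditional Jensen inequality, the right
side of \eqref{eq:loo} is bounded.

Since $\hw_i(\bB,\bGa)\le e^{|t|}\hw_i(\bB,\bO)$, Markov's inequality and
\eqref{eq:U} show that $W_4(\bB,\bGa)\le r^{-1/4}$ with posterior probability
tending to one. Consider such a parameter in $\mathcal U(r)$, on $\mathcal E_0$, and put
$\delta_i=|\hw_i(\bB,\bGa)-\hw_i^0|$. Then $W_3\le r^{-3/16}$, so \eqref{eq:twosided}
gives $n^{-1}\sum_i\delta_i\le Cr^{29/32}$. By H\"older's inequality,
\[
\frac1n\sum_i\delta_i^3\le\Bigl(\frac1n\sum_i\delta_i\Bigr)^{1/3}
\Bigl(\frac1n\sum_i\delta_i^4\Bigr)^{2/3}\le Cr^{29/96-1/6}\longrightarrow0 .
\]
Hence $W_3(\bB,\bGa)\le C$.

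\emph{Step 3: the conditional posterior of $t$.} The densities \eqref{eq:diag}
depend only on the trace, and both $\vv_\Omega$ and the constraint $\bO\succ0$ are
scale invariant. So the posterior log-density of $t$ given $(\bB,\bGa)$ is, up to a
constant, $\ell(\bB,e^t\bGa)+g(t)$, where
\[
g(t)=qt-\tfrac\theta2e^t\tr\bGa\ \ \text{under (P1)},\qquad
g(t)=qt-(q+1)\log(2+e^t\tr\bGa)\ \ \text{under (P2)}.
\]
This log-density is concave. Fix a regular pair and $|t|\le1$, so that
$\tr\bO\asymp q$. Under (P2), $g'(t)=(2q-\tr\bO)/(2+\tr\bO)$ is bounded. Under (P1),
$|g'(t)|\le Cq$.

It follows directly from the formula for $\hw_i$ that
\[
|\hw_i(\bB,e^t\bGa)-\hw_i(\bB_0,e^t\bO_0)|\le e^{|t|}|\hw_i(\bB,\bGa)-\hw_i^0|,
\qquad
-\frac{\partial}{\partial t}\hw_i(\bB_0,e^t\bO_0)\ge
e^{-|t|}\frac{\hw_i^0|\ee_i|^2}{\nu+|\ee_i|^2}.
\]
Since $nr^2/q\to\infty$, we have $|U(\vartheta_0)|\le nr/\sqrt q$ with probability
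tending to one. On this event and $\mathcal E_0$, \eqref{eq:twosided} gives, for
$0<h\le1$,
\[
\pm U(\bB,e^{\pm h}\bGa)\le-cnh+Cnr/\sqrt q .
\]
Take $h=C'r/\sqrt q$ under (P2) and $h=C'(r/\sqrt q+q/n)$ under (P1), with $C'$
large. The log-density then has slope at most $-cnh/2$ on $[h,\infty)$ and at least
$cnh/2$ on $(-\infty,-h]$. Translating each tail towards the origin by $h$ shows
that
\[
\Pi(|t|>2h\mid\bB,\bGa,\bY,\bX)\le e^{-cnh^2/2}\longrightarrow0,
\]
uniformly over regular pairs. By \eqref{eq:pyth},
$\|\bO-\bO_0\|_F\le C(r+\sqrt q\,h)$ with posterior probability tending to one.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:failure}}
\label{app:failure}

We show that a slightly rescaled copy of the event in the theorem has much more
posterior mass than the event itself. Choose $\delta>0$ with
$\theta\tr(\bO_0)/2\le(1-\delta)q$ for large $n$. Let $\mathcal V$ be the event, with a
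constant $b\in(0,1]$ in place of $c$, and put $h=bq/n$. Consider the map that fixes
$\bB$ and sends $\bO$ to $e^h\bO$. Under (P0) it also sends $\rho$ to $e^h\rho$.

\emph{Step 1: the prior.} Under (P0), the density of $(\bO,\rho)$ is proportional to
\[
(1+\rho^2)^{-1}e^{-\theta\tr(\bO)/2}\prod_{k<l}\rho^{-1}\pi(\omega_{kl}/\rho)\,
\ind\{\bO\succ0\},
\]
and the map has Jacobian $e^{(q+Q+1)h}$. It therefore multiplies the prior measure
locally by at least
\[
\exp\{(q-1)h-\theta(e^h-1)\tr(\bO)/2\}.
\]
The same bound holds under (P1), by the formula for $g$ above. On $\mathcal V$ we have
$\tr\bO\le\tr\bO_0+\sqrt q\,a_n=\tr\bO_0+o(q)$, and $h\to0$. So the factor is at least
$e^{\delta qh/2}$.

\emph{Step 2: the likelihood.} For $(\bB,\bO)\in\mathcal V$, the point $(\bB,e^h\bO)$ has
$\|\bG\|_F\le Cba_n$ and $\mu\le Cb\min(1,a_n)$. Since
$(1+a_n)^{1/2}\min(1,a_n)\le\sqrt2\,a_n$, inequality \eqref{eq:onesided} gives, on
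$\mathcal E_0$,
\[
U(\bB,e^h\bO)\ge U(\vartheta_0)-Cbna_n/\sqrt q=U(\vartheta_0)-Cbq ,
\]
with $C$ independent of $b$. Choose $b$ with $Cb\le\delta/8$, and recall that
$U(\vartheta_0)=O_P(\sqrt n)=o_P(q)$. By concavity, with probability tending to one,
\[
\ell(\bB,e^h\bO)-\ell(\bB,\bO)\ge h\,U(\bB,e^h\bO)\ge-\delta qh/4
\qquad\text{on all of }\mathcal V .
\]

By a change of variables, the image of $\mathcal V$ has posterior mass at least
$e^{\delta qh/4}\,\Pi(\mathcal V\mid\bY,\bX)$. This mass is at most one, so
$\Pi(\mathcal V\mid\bY,\bX)\le\exp\{-\delta bq^2/(4n)\}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:own}}
\label{app:own}

Choose sequences $\varepsilon=\varepsilon_n$ and $\lambda=\lambda_n$ with
$\varepsilon/\epsilon_n\to\infty$, $\lambda/\log n\to\infty$ and
$\varepsilon\lambda\to0$. We may assume that $r_n\le\varepsilon$. Put
\[
\mathcal O=\{\|\bO-\bO_0\|_F\le\varepsilon\},\qquad
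\mathcal B(r)=\{\|\bD\|_F\le r\}\cap\cF_B(\eta nr^2).
\]
Let $r^*\in[\varepsilon,2\varepsilon)$ be of the form $2^jr_n$. By \eqref{eq:U} and
Theorem~\ref{thm:contraction}(b), the posterior mass of
$\mathcal B(r^*)\times\mathcal O$ tends to one. It remains to exclude
$\mathcal B(r^*)\setminus\mathcal B(r_n)$. For this we condition on a design that satisfies
(C2) and \eqref{eq:submatrix}.

Let $\mathcal Q(d\bO)\propto\ind_{\mathcal O}\,e^{\ell(\bB_0,\bO)}\Pi(d\bO)$ be the
posterior of $\bO$ given $\bB=\bB_0$ and $\bO\in\mathcal O$. The posterior of $\bB$ given
$\bO\in\mathcal O$ is proportional to $\widetilde\Lambda(\bB)\,\Pi(d\bB)$, where
\[
\widetilde\Lambda(\bB)=\Lambda(\bB,\bO_0)\int e^{D}\,d\mathcal Q,\qquad
D=\ell(\bB,\bO)-\ell(\bB,\bO_0)-\ell(\bB_0,\bO)+\ell(\bB_0,\bO_0).
\]
The measure $\mathcal Q$ is measurable with respect to
$\mathcal S=\sigma(\ee_1\ee_1^\top,\dots,\ee_n\ee_n^\top)$. So is the event
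\[
\mathcal E=\Bigl\{\max_i\hw_i^0\le\lambda,\ \
\Bigl\|\sum_i(\hw_i^0)^2\ee_i\ee_i^\top\Bigr\|_2\le n\lambda\Bigr\}.
\]
Since $\hw_i^0\ee_i=\EE_0(\sqrt{w_i}\,\zz_i\mid\ee_i)$, Jensen's inequality bounds the
mean of this spectral norm by
$\EE\max_iw_i\cdot\EE\|\sum_i\zz_i\zz_i^\top\|_2\le Cn\log n$. Hence
$\PP_0(\mathcal E)\to1$.

\emph{Step 1: expansion of $D$.} Let $r_n\le r\le r^*$, $\bB\in\mathcal B(r)$ and
$\bO\in\mathcal O$. All $o(\cdot)$ terms below are uniform in $r$, $\bB$ and $\bO$. We have
\[
D=\sum_i\{F(\ee_i)-F(\ee_i-\mm_i)\},\qquad
F(\ee)=\frac{\nu+q}2\log\Bigl(1+\frac{\ee^\top\bG\ee}{\nu+|\ee|^2}\Bigr).
\]
For $j=0,1,2$, the $j$th derivative of $F$ has operator norm at most
$C\varepsilon(\nu+q)(\nu+|\ee|^2)^{-j/2}$. Put $g_i=\mm_i^\top\nabla F(\ee_i)$, which is
an odd function of $\ee_i$. Then
\[
|F(\ee_i)-F(\ee_i-\mm_i)-g_i|\le C\varepsilon\,\hw_i^0|\mm_i|^2 .
\]
This is Taylor's theorem if $4|\mm_i|^2\le\nu+|\ee_i|^2$. Otherwise it follows by
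bounding the three terms separately. On $\mathcal E$, these remainders sum to at most
$C\varepsilon\lambda nr^2=o(nr^2)$. Next,
\[
\nabla F(\ee)=\frac{\nu+q}{\nu+\ee^\top(\bI+\bG)\ee}
\Bigl(\bG\ee-\frac{\ee^\top\bG\ee}{\nu+|\ee|^2}\,\ee\Bigr).
\]
So $|\nabla F(\ee_i)|\le C\hw_i^0|\bG\ee_i|$, and on $\mathcal E$ we get
$\sum_i|\nabla F(\ee_i)|^2\le Cn\varepsilon^2\lambda$.

By \eqref{eq:submatrix} and the decomposition $\bD=\bD'+\bD''$, every set $J$ of rows
satisfies $\sum_{i\in J}|\mm_i|^2\le C_1(|J|\log n+nr^2)r^2$. Take
$J=\{i:|\mm_i|^2>2C_1r^2\log n\}$, which does not depend on the errors. Then
$\sum_{i\in J}|\mm_i|^2\le2C_1nr^4$. On $\mathcal E$, the Cauchy--Schwarz inequality gives
$\sum_{i\in J}|g_i|\le C\varepsilon\sqrt\lambda\,nr^2$. The definition of $J$ gives
$\sum_{i\notin J}g_i^2\le C\varepsilon^2\lambda(\log n)\,nr^2$. Thus, on $\mathcal E$,
\begin{eqnarray}
D=\sum_{i\notin J}g_i+o(nr^2),\qquad \sum_{i\notin J}g_i^2=o(nr^2).
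\label{eq:expansion}
\end{eqnarray}

\emph{Step 2: averaging over the signs.} Let $f$ be the standard $t_\nu$ density on
$\mathbb R^q$, and let $f_\pm=f(\cdot\pm\mm_i)$. Under $\PP_{\bB,\bO_0}$ and given
$\mathcal S$, the $g_i$ are independent and take the values $\pm|g_i|$. Their conditional
means have absolute value $|b_ig_i|$, where $b_i=\{(f_--f_+)/(f_-+f_+)\}(\ee_i)$.
The variable $b_i^2\le1$ is $\mathcal S$-measurable. By symmetry and \eqref{eq:kl},
\[
\EE_{\bB,\bO_0}b_i^2=\frac12\int\frac{(f_--f_+)^2}{f_-+f_+}
\le\int\bigl(\sqrt{f_-}-\sqrt{f_+}\bigr)^2\le C|\mm_i|^2 .
\]
For $0<\alpha\le1$, Hoeffding's lemma gives
\[
\EE_{\bB,\bO_0}(e^{2g_i}\mid\mathcal S)\le\exp(2|b_ig_i|+2g_i^2)
\le\exp\{\alpha b_i^2+(2+1/\alpha)g_i^2\}.
\]
Also $\EE_{\bB,\bO_0}e^{\alpha b_i^2}\le e^{C\alpha|\mm_i|^2}$. Because $\mathcal Q$ and
$\mathcal E$ are $\mathcal S$-measurable, the conditional expectation can be taken inside
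the integral over $\mathcal Q$. Together with \eqref{eq:expansion}, this yields
\[
\EE_{\bB,\bO_0}\Bigl[\ind_{\mathcal E}\int e^{2D}\,d\mathcal Q\Bigr]
\le\exp\{C\alpha nr^2+o(nr^2)\}
\]
for every fixed $\alpha$. The left side is therefore at most $e^{o(nr^2)}$. By a change
of measure and the Cauchy--Schwarz inequality, every test $\phi$ and every
$\bB\in\mathcal B(r)$ satisfy
\begin{eqnarray}
\EE_0\bigl[\ind_{\mathcal E}(1-\phi)\widetilde\Lambda(\bB)\bigr]\le
\{\EE_{\bB,\bO_0}(1-\phi)\}^{1/2}e^{o(nr^2)} .
\label{eq:transfer}
\end{eqnarray}

\emph{Step 3: summing over shells.} Let $r=2^jr_n<r^*$ with $j\ge0$, and take $\phi_r$
from Lemma~\ref{lem:tests}(b). A point of $\mathcal B(2r)\setminus\mathcal B(r)$ is either
an alternative for $\phi_r$ or lies outside $\cF_B(\eta nr^2)$. For large $M$,
\eqref{eq:transfer} and Lemma~\ref{lem:prior}(iii) give
\[
\EE_0\Bigl[\ind_{\mathcal E}(1-\phi_r)
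\int_{\mathcal B(2r)\setminus\mathcal B(r)}\widetilde\Lambda\,d\Pi\Bigr]
\le C\,\Pi(\cK_B)e^{-cnr^2}.
\]
These bounds sum to at most $C\Pi(\cK_B)e^{-cnr_n^2}$, and the type I errors sum to
$o(1)$.

For the denominator, note that $\cK_B\subset\mathcal B(r_n)$ and that
$\EE_0\{\log\Lambda(\bB,\bO_0)\}_-\le Cs_B$ on $\cK_B$. Under $\PP_0$ the $g_i$ are
independent and symmetric given $\mathcal S$. So \eqref{eq:expansion} gives
$\EE_0[\ind_{\mathcal E}\int|D|\,d\mathcal Q]=o(nr_n^2)$ on $\cK_B$. By the inequalities of
Jensen and Markov,
$\int\widetilde\Lambda\,d\Pi\ge\Pi(\cK_B)\exp\{-o_P(nr_n^2)\}$. Hence the posterior mass
of $\{\mathcal B(r^*)\setminus\mathcal B(r_n)\}\times\mathcal O$ tends to zero.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For $1\le s\le D$, the ordinary and sparse Varshamov--Gilbert bounds
\citep[Lemmas~4.7 and~4.10]{massart2007} give a set of at least
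$\max\{3,e^{cH_D(s)}\}$ vectors in $\{0,\pm1\}^D$, each $s$-sparse, with pairwise
squared distances at least $cs$. Multiply them by $a\{\log(eD/s)/n\}^{1/2}$, where
$a$ is a small constant. Use them to perturb the point $\bB=\bm0$,
$\bO=\tfrac12(\underline k+\overline k)\bI_q$ in one of three ways: in the entries of
$\bB$, with $(D,s)=(pq,s_B)$; in the off-diagonal entries of $\bO$, with
$(D,s)=(Q,s_\Omega)$; or in the diagonal of $\bO$, with $(D,s)=(q,q)$.

The perturbations have Frobenius norm $O(\epsilon_n)=o(1)$, so all these parameters
lie in $\Theta$. By \eqref{eq:kl} and (C2), the Kullback--Leibler divergences between
the laws of the sample within each family are at most $Ca^2H_D(s)$. For small $a$,
this is less than one tenth of the logarithm of the number of alternatives to any
one member. Fano's method \citep[Theorem~2.5]{tsybakov2009} then shows that every
estimator has error at least $ca\{H_D(s)/n\}^{1/2}$, with probability at least $c$,
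at some member of the family. The first family gives the bound for $\bB$. The
larger of the other two bounds gives the one for $\bO$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Arashi(2026)]{arashi2026}
Arashi, M. (2026). Robust high-dimensional Bayesian regression with non-Gaussian
errors under global--local shrinkage priors. arXiv:2606.09307, version of June 2026.

\bibitem[Arashi and Sadeghkhani(2026)]{arashisad2026}
Arashi, M. and Sadeghkhani, A. (2026). Sparse Bayesian multivariate regression
with a decoupled outlier component. arXiv:2606.09307, revised version.

\bibitem[Banerjee and Ghosal(2015)]{banerjee2015}
Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical
models. \emph{Journal of Multivariate Analysis} 136, 147--162.

\bibitem[Bhadra et~al.(2017)]{bhadra2017}
Bhadra, A., Datta, J., Polson, N.~G. and Willard, B. (2017). The horseshoe+
estimator of ultra-sparse signals. \emph{Bayesian Analysis} 12, 1105--1131.

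\bibitem[Bickel(1982)]{bickel1982}
Bickel, P.~J. (1982). On adaptive estimation. \emph{The Annals of Statistics} 10,
647--671.

\bibitem[Castillo et~al.(2015)]{castillo2015}
Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear
regression with sparse priors. \emph{The Annals of Statistics} 43, 1986--2018.

\bibitem[Chae et~al.(2019)]{chae2019}
Chae, M., Lin, L. and Dunson, D.~B. (2019). Bayesian sparse linear regression with
unknown symmetric error. \emph{Information and Inference} 8, 621--653.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000). Convergence rates of
posterior distributions. \emph{The Annals of Statistics} 28, 500--531.

\bibitem[Ghosh and Deshpande(2026)]{ghosh2026}
Ghosh, S. and Deshpande, S.~K. (2026). Multivariate varying-coefficient BART with
graphical horseshoe priors. arXiv:2606.29114.

\bibitem[Jeong and Ghosal(2021)]{jeong2021}
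Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear
regression with nuisance parameters. \emph{Electronic Journal of Statistics} 15,
3040--3111.

\bibitem[Kent et~al.(1994)]{kent1994}
Kent, J.~T., Tyler, D.~E. and Vardi, Y. (1994). A curious likelihood identity for
the multivariate $t$-distribution. \emph{Communications in Statistics --
Simulation and Computation} 23, 441--453.

\bibitem[Li et~al.(2019)]{li2019}
Li, Y., Craig, B.~A. and Bhadra, A. (2019). The graphical horseshoe estimator for
inverse covariance matrices. \emph{Journal of Computational and Graphical
Statistics} 28, 747--757.

\bibitem[Massart(2007)]{massart2007}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}.
Springer.

\bibitem[Nazari et~al.(2026)]{nazari2026}
Nazari, S., Arashi, M. and Sadeghkhani, A. (2026). Bayesian DAG structure learning
with simultaneous shrinkage covariance estimation under scale-mixture error
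distributions in the proportional high-dimensional regime. arXiv:2607.08428.

\bibitem[Ning et~al.(2020)]{ning2020}
Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for
multivariate responses under group sparsity. \emph{Bernoulli} 26, 2353--2382.

\bibitem[Sagar et~al.(2024)]{sagar2024}
Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2024). Precision matrix
estimation under the horseshoe-like prior--penalty dual. \emph{Electronic Journal
of Statistics} 18, 1--46.

\bibitem[Shen and Deshpande(2024)]{shen2024}
Shen, Y. and Deshpande, S.~K. (2024). Posterior contraction and uncertainty
quantification for the multivariate spike-and-slab LASSO. arXiv:2209.04389.

\bibitem[Song(2020)]{song2020}
Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. \emph{Electronic
Journal of Statistics} 14, 2714--2741.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

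\bibitem[Tyler(1987)]{tyler1987}
Tyler, D.~E. (1987). A distribution-free $M$-estimator of multivariate scatter.
\emph{The Annals of Statistics} 15, 234--251.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Zhang and Ghosh(2019)]{zhang2019}
Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior
contraction rate under shrinkage priors. arXiv:1904.04417.

\end{thebibliography}

\end{document}
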